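# Lower Bounds for the Auction Algorithm for the Max-Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the $O(N^2A)$ running time bound of Bertsekas's auction/max-flow algorithm is tight for all arc densities, and that two natural ways of improving it fail. Both results assume the standard breadth-first initialization. On one family of networks, every method that makes ordinary augmentations along downhill paths of valid, nondecreasing prices needs $\Omega(NA)$ augmentations and $\Omega(N^2A)$ arc flow changes, whether or not its paths are shortest. On a second family, the auction algorithm obeys the same bounds for every mixture of ordinary and greedy augmentations and every choice of start nodes, even with global repricing and gap detection. The second family also forces $\Omega(NA)$ steps from any mixture of augmentations and maximal pushes along shortest paths. All capacities are polynomially bounded integers. By contrast, if the amounts pushed may be chosen freely, at most $A$ pushes along shortest paths always suffice.

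**Key Words.** Network optimization, max-flow problems, auction algorithms, greedy augmentations, lower bounds.

## 1. Introduction

We consider the max-flow problem on a directed graph with nodes $1,\ldots,N$ and with $A$ arcs. Node 1 is the source, node $N$ is the sink, and the flow $x_{ij}$ of arc $(i,j)$ must lie in $[0,c_{ij}]$. The surplus of node $i$ is

$$g_i=\sum_j x_{ji}-\sum_j x_{ij}.$$

The auction/max-flow algorithm of Bertsekas (Ref. 1) saturates the arcs leaving the source, and then moves surplus to the sink along paths on which node prices do not increase. Its running time is $O(N^2A)$. This is also the bound for efficient shortest augmenting path methods (Refs. 2, 3), and it is worse than the $O(N^2A^{1/2})$ bound for the highest price preflow-push method (Refs. 4, 5). Nevertheless, the auction algorithm was much faster than preflow-push codes in the experiments of Ref. 1. Two of its features suggest that a better analysis, or a better variant, might exist:

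(a) Its augmenting paths may contain arcs whose ends have equal prices, so they need not be shortest.

(b) Its augmentations may be greedy. Each arc of the path then carries as much flow as it can, and surplus is stored inside the network for later use.

Known worst-case examples do not settle the question. Zadeh (Refs. 6, 7) forced $\Omega(N^3)$ shortest path augmentations, also under various tie-breaking rules. Galil (Ref. 8) showed that the bounds for Dinic's method and several of its successors are tight. Examples for particular preflow methods appear in Refs. 5, 9, 10, and one for a different auction algorithm, for bipartite matching, appears in Ref. 11.

We borrow Zadeh's idea of sending flow back and forth across a bipartite graph of unit capacity arcs. In his network, routes of increasing length feed the two sides of this graph in turn. Each of the features above undermines that mechanism. With (a), the routes need not be used in order of length. With (b), surplus can be stored on both sides, and then it need not cross at all.

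We give two constructions that overcome these obstacles, and a result that marks their limit. All three concern methods that start from the standard initialization recalled in Section 2.

(i) With ordinary augmentations, no rule for raising valid prices and choosing downhill paths avoids $\Omega(NA)$ augmentations and $\Omega(N^2A)$ arc flow changes. This extends the bounds of Zadeh and Galil from shortest paths to all downhill paths.

(ii) With the auction price rule, no mixture of ordinary and greedy augmentations avoids these bounds. More generally, $\Omega(NA)$ steps are needed by any mixture of augmentations and maximal pushes along shortest paths.

(iii) If a push may move less than the maximal amount, then on every network at most $A$ pushes along shortest paths suffice.

In (i) and (ii), the network is fixed in advance and every run on it is long, including a run planned with knowledge of the solution. To our knowledge, no such bound was known for either class of methods. The bounds concern these classes only. Other methods use fewer flow operations (Ref. 12), and weighted path lengths lead to much faster augmenting path algorithms (Ref. 13).

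Section 2 defines the methods and shows that the auction algorithm uses only shortest paths on a bipartite network. Sections 3, 4, and 5 prove (i), (ii), and (iii), respectively. Section 6 states what is left open.

## 2. Downhill Methods and the Auction Algorithm

A path may traverse an arc $(i,j)$ forward, from $i$ to $j$, or backward. It is *unblocked* if $x_{ij}<c_{ij}$ on its forward arcs and $x_{ij}>0$ on its backward arcs. The *residual capacity* of the arc is $c_{ij}-x_{ij}$ in the first case and $x_{ij}$ in the second. Let $d(i)$ be the least number of arcs in an unblocked path from $i$ to $N$, with $d(i)=\infty$ if there is none.

An *augmenting path* is a simple unblocked path to $N$ from a node $i\ne N$ with $g_i>0$. It is *shortest* if it has $d(i)$ arcs. Thus a shortest path is compared only with paths from the same start node.

Flow is changed by the following operations.

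- An *ordinary augmentation* sends a common increment $\delta>0$ along an augmenting path. We allow any $\delta$ not exceeding the surplus of the start node and the residual capacities of the arcs. Ref. 1 uses the largest one.
- A *push* from $i$ along an incident arc moves the minimum of $g_i$ and the residual capacity of the arc.
- A *greedy augmentation* makes a push along each arc of an augmenting path in turn.

The standard initial flow $x^0$ saturates the arcs leaving node 1 and is zero elsewhere. The standard initial prices are $p^0(i)=\min\{d(i),N\}$, computed at $x^0$ by breadth-first search [Ref. 1, Eq. (21)]. No unblocked path leaves node 1, so this node never lies on an augmenting path. A sequence of operations is *complete* if it starts at $x^0$ and ends when no augmenting path exists.

Prices are *valid* if $p(N)=0$ and

$$p(i)\le p(j)+1 \tag{1}$$

whenever an arc is unblocked from $i$ to $j$. Valid prices satisfy $p\le d$. A path is *downhill* if prices do not increase along it.

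A *downhill method* starts at $x^0$, keeps valid prices $p\ge p^0$, and augments along downhill paths until no augmenting path remains. Its prices, start nodes, and paths are otherwise arbitrary.

By the *auction algorithm* we mean Algorithm A3 of Ref. 1 or either of its two variants, started at $(x^0,p^0)$. It may use any start node rule, second best candidates, gap detection, and global repricing. Each augmentation may be ordinary or greedy. We need only the following properties, which hold by Sections 2–4 of Ref. 1:

(A1) It is a downhill method, and each of its augmenting paths starts at a node of price less than $N$.

(A2) Each price change sets $p(i)$ to $p(j)+1$ for a neighbor $j$, to $d(i)$, or to $N$.

**Proposition 2.1.** If the underlying undirected graph is bipartite, every augmentation of the auction algorithm uses a shortest augmenting path.

**Proof.** Color the nodes 0 and 1 so that neighbors differ and the sink has color 0. A finite distance $d(i)$ has the parity of the color of $i$. By (A2) and induction, so does every price $p(i)<N$.

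Let $i,j$ be consecutive nodes of an augmenting path used by the algorithm. By (A1) and Eq. (1), their prices are less than $N$ and satisfy $p(j)\le p(i)\le p(j)+1$. Parity gives $p(i)=p(j)+1$. The length of the path is therefore the price of its start node, which is at most the distance of that node. □

For comparison with the lower bounds, we note that the upper bound analysis of Ref. 1 extends to two features of the code tested there.

First, its count of $O(NA)$ arc saturations does not depend on the amounts moved along a path. A greedy augmentation leaves surplus at an intermediate node only if it saturates the next arc, and one that saturates no arc empties its start node. Hence any mixture of greedy augmentations and ordinary augmentations with largest increment has $O(NA)$ augmentations and $O(N^2A)$ arc flow changes.

Second, Ref. 1 bounds by $O(NA^2)$ the work of recalculating candidates when each node retains only one. The candidate arc from $i$ to $j$ is chosen when $p(j)=p(i)-1$. Once it is blocked or uphill, it cannot be chosen again until $p(i)$ rises, since unblocking it requires $p(j)\ge p(i)$. This work is therefore $O(N\sum_i\deg(i)^2)=O(N^2A)$.

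Both of our constructions have integer parameters $n$ and $K$ with

$$n\le K\le n^2. \tag{2}$$

They have $N=\Theta(n)$ and $A=\Theta(K)$, and so cover all densities. A *bundle* consists of $n$ left terminals, $n$ right terminals, and any $K$ distinct arcs from left to right terminals. These arcs have capacity 1 and are called *unit arcs*.

## 3. Ordinary Augmentations with Arbitrary Price Rules

A downhill method can keep prices far below distances, and can then use a long route before a short one. We prevent this by guarding each route with a node whose initial price is too high for the route to be used prematurely. For this purpose, the route must not have become longer by the time its guard is needed. We arrange that it leads to the exit currently in use. When that exit fills, the same route feeds the bundle, by reversing the flow that has just left it.

**First Network.** The network has the following parts.

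(a) There is an arc $(1,y_0)$, a forward path $(y_0,y_1,\ldots,y_{7(n-1)})$, and a forward path $(z_{8n},\ldots,z_1,z_0)$ with $z_0=N$. These arcs have capacity $nK$.

(b) The *core* consists of a bundle and two nodes $S,T$. An arc of capacity $K$ goes from $S$ to each left terminal and from each right terminal to $T$. We write $H_i=S$ for even $i$ and $H_i=T$ for odd $i$.

(c) For $i=1,\ldots,n$, let $h_i=n+7i$. There is a node $r_i$, an arc $(H_i,r_i)$ called *relay* $i$, and an arc $(r_i,z_{h_i})$ called *exit* $i$.

(d) *Entry* 0 is the arc $(y_0,S)$. For $i=1,\ldots,n-1$, entry $i$ is the arc $(y_{7i},r_i)$.

Relays, exits, and entries have capacity $K$. At $x^0$, only forward arcs can be used to reach the sink, so

$$p^0(r_i)=h_i+1\quad(1\le i\le n),\qquad p^0(y_{7(i-1)+1})=h_i+8\quad(1\le i<n). \tag{3}$$

**Proposition 3.1.** On the first network, every downhill method that uses only ordinary augmentations makes at least $nK$ augmentations, each along more than $n$ arcs. It therefore makes $\Omega(NA)$ augmentations and $\Omega(N^2A)$ arc flow changes.

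**Proof.** Apart from the sink, only $y_0$ can have positive surplus. Say that the flow is in *phase $i$ with progress $\xi$*, where $1\le i\le n$ and $0\le\xi<K$, if the following hold:

- Entry $i-1$ and exit $i$ carry $\xi$. Earlier entries and exits are saturated, and later ones carry no flow.
- Relay $i$ carries $\xi$, relay $i-1$ carries $K-\xi$ if $i>1$, and the other relays carry no flow.
- The total flow on the unit arcs is $\xi$ for odd $i$ and $K-\xi$ for even $i$.

The initial flow is in phase 1 with progress 0.

Consider a flow in phase $i$. The core contains an unblocked path of three arcs from $H_{i-1}$ to $H_i$. For odd $i$, take an unsaturated unit arc; the arcs joining it to $S$ and $T$ carry at most $\xi<K$. For even $i$, take a unit arc with positive flow; the arcs joining it to $S$ and $T$ then have positive flow too.

We thus have an unblocked path from $y_{7(i-1)}$ to the sink. It uses entry $i-1$, relay $i-1$ backward if $i>1$, these three arcs, relay $i$, exit $i$, and $h_i$ further arcs. In particular, the method has not terminated, and validity gives

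$$p(y_{7(i-1)})\le h_i+7. \tag{4}$$

Let $P$ be any downhill augmenting path. The earlier entries are saturated, so $P$ begins with $y_0,\ldots,y_{7(i-1)}$. By Eqs. (3), (4) and $p\ge p^0$, it cannot then visit $y_{7(i-1)+1}$ or any $r_j$ with $j>i$. It must take entry $i-1$. If $i>1$, exit $i-1$ is saturated, so it must next take relay $i-1$ backward. In either case, it enters the core at $H_{i-1}$.

The path leaves the core by a relay $j\le i$. We cannot have $j=i-1$, since $P$ is simple. Nor can we have $j<i-1$, since exit $j$ is saturated and entry $j$ leads back to a node already on $P$. Thus $P$ takes relay $i$. Entry $i$, if present, has no flow, so $P$ then takes exit $i$.

The path cannot subsequently traverse an exit $j$ backward. Exits $j>i$ have no flow, and for $j<i$ we have $p(z_{h_j})\le h_j<p(r_j)$. Hence it proceeds directly to the sink.

It follows that $P$ has more than $n$ arcs, and that its net number of crossings of the bundle, in the direction from $H_{i-1}$ to $H_i$, is one. The increment $\delta$ is at most $\min\{1,K-\xi\}$, and the new flow is in phase $i$ with progress $\xi+\delta$, unless $\xi+\delta=K$. In that case it is in phase $i+1$ with progress 0, or all exits are saturated. Each of the $n$ phases therefore takes at least $K$ augmentations. □

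## 4. Mixing Ordinary and Greedy Augmentations

The preceding argument fails for greedy augmentations, because a single one saturates an entry and ends the need to cross the core. We now construct a bipartite network that is hard for any mixture. In view of Proposition 2.1, it suffices to treat shortest paths. A *step* chooses any shortest augmenting path and does one of the following:

(O) It makes an ordinary augmentation along the path.

(G) It makes successive pushes along a nonempty initial portion of the path.

Steps of type (G) include greedy augmentations, as well as the single pushes of a preflow-push method whose labels are exact distances.

The network has two stages. In the second, ordinary augmentations must cross a bundle in alternating directions, unless a substantial fraction of the flow has been stored there by pushes. The first stage makes such storage expensive. Most of its surplus stays together at one node, and storing much flow requires carrying this surplus repeatedly from one branch to another.

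**Second Network.** Let $n\ge64$ be a multiple of 4, let $K$ satisfy Eq. (2), and put

$$M=12nK.$$

An arc is *wide* if its capacity is $4MnK=48n^2K^2$. A *chain* is a forward path of $400n$ wide arcs. Its last node is its *bottom*, and the *height* of one of its nodes is the number of arcs from that node to the bottom.

A *link* from a left hub $u$ to a right hub $v$ consists of the following:

- a bundle;
- a wide arc, called a *spoke*, from $u$ to each left terminal and from $v$ to each right terminal;
- for each terminal, a *return path* of three wide arcs from the terminal to its hub;
- a *bypass* of seven wide arcs from $u$ to $v$.

Each return path and bypass has its own interior nodes. The link is *full* if all its unit arcs are saturated, and *empty* if none carries flow.

The network has three regions.

(a) Region $\mathcal D$ has a root $u$, sixteen leaves $v_1,\ldots,v_{16}$, and a link from $u$ to each leaf.

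(b) Region $\mathcal C$ has a link from $S$ to $T$, a second bypass of seven wide arcs from $T$ to $S$, and two chains with bottoms $S$ and $T$.

(c) Region $\mathcal Z$ is a chain with bottom $N$.

The source has the single arc $(1,u)$, of capacity $2M$. The regions are joined as follows.

- For $j=1,\ldots,12n$, *entry* $j$ has capacity $K$ and starts at the leaf $v_h$ with $h\equiv j\pmod{16}$. It ends at height $30j$ or $30j+1$, on the chain of $S$ for odd $j$ and on the chain of $T$ for even $j$.
- For $j=1,\ldots,2n$, *exit* $j$ has capacity $6K$ and starts at $S$ for odd $j$ and at $T$ for even $j$. It ends in $\mathcal Z$ at height $n+30j$ or $n+30j+1$.

Each region is bipartite. We fix a two-coloring of each, and choose the heights so that every entry and exit joins different colors. The whole network is then bipartite. The heights of distinct entries differ by at least 29, as do those of distinct exits. The entries have total capacity $M$, and so do the exits.

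**Proposition 4.1.** On the second network, every complete sequence of steps of types (O) and (G) has at least $nK/48$ steps. If each step of type (G) is a whole greedy augmentation, the sequence makes at least $n^2K/48$ arc flow changes.

We prove this through four lemmas. A step changes the flow of an arc by at most $2M$. Consequently, during the first $nK$ steps, wide arcs are never saturated, and a forward push along a wide arc moves the entire surplus of its start node. In the lemmas, we fix a complete sequence with fewer than $nK$ steps.

It is convenient to split each step of type (G) into its pushes. A push along the first arc of a shortest augmenting path does not decrease any distance, so the rest of the path is again a shortest augmenting path. We call each ordinary augmentation and each single push a *move*. Every move thus uses all of, or the first arc of, a path that is shortest at the time of the move.

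**Structure of the Shortest Paths.** A simple path to the sink that enters a bypass or return path at one end must follow it to the other end.

**Lemma 4.1.** Let $P$ be a shortest augmenting path.

(a) If $P$ follows a bypass from the left hub of a link to the right hub, the link is full. If it follows a bypass from the right hub to the left hub, the link is empty. This applies to both bypasses of $\mathcal C$.

(b) $P$ contains at most 12 unit arcs.

**Proof.** A unit arc that is unblocked in a given direction, together with a spoke and a return path, gives an unblocked path of five arcs between the hubs in that direction. A bypass has seven arcs, so (a) follows.

Left terminals with the same hub have the same color, and each reaches every other within four arcs. Hence $P$ contains at most three of them. The only left hubs are $u$ and $S$, and every unit arc has a left terminal as an end. This gives (b). □

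Let $F_h$ consist of $v_h$, the right terminals of its link, and the interior nodes of their return paths. The arcs directed into $F_h$ are the unit arcs of this link and the last arc of its bypass. Their total flow is at least the total surplus of $F_h$.

**Lemma 4.2.** A shortest augmenting path traverses no entry or exit backward. If it contains an entry or an exit, this is the first unsaturated entry or exit, respectively. At termination, all entries and exits are saturated.

**Proof.** We first claim that a node of $\mathcal D$ with positive surplus reaches every leaf by an unblocked path of at most 17 arcs. It suffices to reach $u$ within 10 arcs. From a left terminal or its return path, three arcs suffice. Since surpluses are nonnegative, positive flow on a bypass arc implies positive flow on all preceding arcs of the bypass. Thus six arcs suffice from an interior bypass node with positive surplus. Finally, a node of $F_h$ reaches $v_h$ within three arcs. If it has positive surplus, a unit arc or the last bypass arc has positive flow, so $v_h$ reaches $u$ within seven arcs. This proves the claim.

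We prove the first two assertions by induction over the moves. We may then assume that, if an entry or exit has positive flow, all earlier ones are saturated. Let $P$ be a shortest augmenting path.

Suppose that $P$ traverses exit $j$ backward. The last exit on $P$ is traversed forward, and its index exceeds $j$. From the head of that exit, $P$ must descend the chain $\mathcal Z$. Descending directly from the head of exit $j$ is shorter, a contradiction. So $P$ contains at most one exit. This is the first unsaturated one, because $S$ and $T$ reach each other within seven arcs, while exit heights differ by at least 29.

For the entries, put $d_*=\min\{d(S),d(T)\}$. This is finite if $P$ contains an entry. A node at height $h$ on either chain of $\mathcal C$ has distance at most $h+d_*+7$. An unblocked path from that node to the sink that contains no entry has length at least $h+d_*$. If $P$ traversed entry $j$ backward, its last entry would be forward and would have an index exceeding $j$. The two estimates contradict the shortness of $P$, since $29>7$.

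Thus $P$ contains exactly one entry if it starts in $\mathcal D$, and none otherwise. If an earlier entry were unsaturated, the claim and the two estimates would give a shorter path, since $29>17+7$.

Suppose finally that some exit is unsaturated at termination. Every node of $\mathcal C$ reaches it by wide arcs, so $\mathcal C$ has no surplus. The total entry flow then equals the total exit flow and is less than $M$. Thus $\mathcal D$ has positive surplus and some entry is unsaturated. The claim gives an augmenting path, a contradiction. The exits therefore carry $M$, and so do the entries. □

**The Cost of Storing Flow.** Call a move *direct* if it is an ordinary augmentation that starts in $\mathcal D$. A direct move uses one entry and one exit. Any other move that uses an entry is a push. Let $Q$ be the total amount that crosses the entries by pushes. Let $U_1$ and $U_2$ be the numbers of flow changes on the unit arcs of $\mathcal D$ and $\mathcal C$, respectively. By Lemma 4.1(b), we have $U_1<12nK=M$.

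**Lemma 4.3.** We have

$$Q\le M/16+16K+2U_1. \tag{5}$$

**Proof.** We follow the main body of the surplus with a marker, which has a position $m\in\mathcal D$ and a weight $w$. Initially, $m=u$ and $w=2M$. The marker is updated as follows.

- A push from $m$ along a wide arc, in either direction, takes the marker to the other end of the arc.
- A push of amount $\delta$ from $m$ along a unit arc or an entry reduces $w$ by $\delta$.
- A direct move with increment $\delta$ reduces $w$ by $\delta$, whatever its start node.

Other moves do not affect it. At all times, $w\ge2M-M-U_1>0$.

We claim that three properties are maintained: $g_m\ge w$; the node $m$ is not interior to a return path; and, if $m$ is a terminal, its spoke carries at least $w$.

Moves that start outside $\mathcal D$ do not touch $\mathcal D$, by Lemma 4.2. A push from a node other than $m$ reduces neither $g_m$ nor the flow on a spoke into $m$. A move that reduces $w$ by $\delta$ reduces each of these quantities by at most $\delta$.

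It remains to consider a push from $m$ along a wide arc. It cannot enter a return path, because the corresponding spoke is shorter and is unblocked in the required direction. When $m$ is a terminal, this uses the fact that its spoke carries at least $w>0$. We now check that the push moves at least $w$.

- A forward push moves $g_m\ge w$. If it is along a spoke, the spoke carries at least $w$ afterward.
- A backward push along a spoke moves at least $w$, by the induction hypothesis.
- A backward push from an interior bypass node moves $g_m$, since the only arc into that node carries at least $g_m$.
- A backward push from $v_h$ along its bypass occurs only when the link is empty, by Lemma 4.1(a). The last bypass arc then carries all the flow into $F_h$, which is at least $g_m$. Again the push moves $g_m$.

This proves the claim.

Write $Q=Q_1+Q_2$, where $Q_1$ is the amount due to pushes from the position of the marker. Let $\Delta$ be the sum of the increments of all direct moves. At termination, the total surplus of $\mathcal D$ is $2M-\Delta-Q_1-Q_2$. It is at least $w$, while $w\ge2M-\Delta-Q_1-U_1$. Therefore

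$$Q_2\le U_1. \tag{6}$$

Call a passage of the marker from $u$ to a leaf, with no hub visited in between, a *trip*. When a trip to $v_h$ begins, the link of $v_h$ is full, by Lemma 4.1(a). Between two trips to $v_h$, the marker must leave $v_h$ along the bypass, and at that moment the link is empty. All $K$ of its unit arcs thus change flow between the two trips. It follows that there are at most $16+U_1/K$ trips.

Divide the entries into $12n/16$ groups of sixteen consecutive entries. The entries of a group start at distinct leaves. If $t$ of them receive a push from the position of the marker, at least $t-1$ trips end between the first and the last of these pushes. Since entries are filled in order, these time intervals are disjoint for different groups. Hence at most $12n/16+16+U_1/K$ entries receive such a push, and

$$Q_1\le M/16+16K+U_1.$$

Adding Eq. (6) gives Eq. (5). □

**The Cost of Not Storing Flow.** Entries alternate between the two sides of $\mathcal C$ after every $K$ units, whereas exits alternate after every $6K$ units. Direct moves must therefore cross in both directions.

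**Lemma 4.4.** We have

$$U_2\ge nK-2Q/3. \tag{7}$$

**Proof.** Let *window* $j$ consist of the moves made while exit $j$ is the first unsaturated exit. Let $\alpha_j$ and $\beta_j$ be the amounts that nondirect moves carry in this window across entries and across exit $j$, respectively. Direct moves carry $M-Q$ in total, so nondirect moves carry $Q$ across the exits. Thus

$$\sum_{j=1}^{2n}(\alpha_j+\beta_j)\le2Q. \tag{8}$$

In window $j$, the total entry flow increases by $6K-\beta_j+\alpha_j$. The entries have capacity $K$, are filled in order, and alternate between the two chains. The amounts received by the two chains in the window therefore differ by at most $K$. So the amount that direct moves carry through each chain is at least

$$\frac{6K-\beta_j+\alpha_j-K}{2}-\alpha_j=\frac{5K-\alpha_j-\beta_j}{2}. \tag{9}$$

For $r=1,\ldots,n$, call the pair of windows $2r-1,2r$ *good* if $\alpha_j+\beta_j\le3K$ in both. By Eq. (8), at least $n-2Q/(3K)$ pairs are good.

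Consider a good pair. Exit $2r-1$ starts at $S$, and exit $2r$ starts at $T$. By Eq. (9), direct moves carry at least $K$ from $T$ to $S$ in the first window, and at least $K$ from $S$ to $T$ in the second. By Lemma 4.2, each such crossing stays in $\mathcal C$, so it contains a unit arc or follows a bypass.

If all these crossings in one of the two windows contain a unit arc, their increments are at most 1, and there are at least $K$ of them. Otherwise, by Lemma 4.1(a), the link is empty at some time in the first window and full at some time in the second. In either case, the pair accounts for at least $K$ flow changes on the unit arcs of $\mathcal C$. Summing over good pairs gives Eq. (7). □

**Proof of Proposition 4.1.** Suppose first that there are fewer than $nK$ steps. By Eqs. (5), (7) and $M=12nK$,

$$U_2+\tfrac43U_1\ge\tfrac12nK-\tfrac{32}{3}K.$$

Since $n\ge64$, this implies

$$U_1+U_2\ge(3n/8-8)K\ge nK/4.$$

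By Lemma 4.1(b), there are at least $nK/48$ steps. The same conclusion is immediate if there are at least $nK$ steps.

Now suppose that every step runs to the sink. During the first $nK$ steps, forward pushes along wide arcs leave no surplus behind, and a shortest path that reaches $\mathcal Z$ descends it directly, as shown in the proof of Lemma 4.2. Hence no node of $\mathcal Z$ other than the sink has surplus between these steps. Each of them therefore starts outside $\mathcal Z$, contains an exit, and changes more than $n$ arc flows. □

Combining Propositions 2.1 and 4.1, we obtain the following.

**Proposition 4.2.** On the second network, every run of the auction algorithm from the standard initialization makes $\Omega(NA)$ augmentations and $\Omega(N^2A)$ arc flow changes. This holds for every choice of start nodes, every resolution of ties, and every mixture of ordinary and greedy augmentations, with or without second best candidates, gap detection, and global repricing.

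On these networks, the auction algorithm is thus slower than the highest price preflow-push method by a factor $\Omega(A^{1/2})$, since the latter takes $O(N^2A^{1/2})$ time on every network (Ref. 5).

## 5. Pushes of Arbitrary Size

Lemma 4.3 depends on each push moving as much as it can. We now show that Proposition 4.1 is false without this requirement. A *partial push* moves any positive amount not exceeding the surplus of its start node and the residual capacity of its arc. The schedule below is built from an optimal solution, using the standard potentials of minimum cost flow, so it is an existence result and not a max-flow algorithm.

**Proposition 5.1.** Every network has a complete sequence of partial pushes, each along the first arc of a shortest augmenting path, in which the flow of each arc changes at most once.

**Proof.** Let $g^0$ be the surplus vector of $x^0$. Consider vectors $f$ on the arcs not incident to node 1, with $0\le f\le c$, whose net outflow from each node $i\ne1,N$ lies in $[0,g^0_i]$. Choose one that maximizes the net inflow to $N$ and, subject to this, minimizes $\sum f_{ij}$. By the first requirement, $x^0+f$ has no augmenting path.

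Assign cost 1 to the forward traversal of an arc with $f_{ij}<c_{ij}$, and cost $-1$ to the backward traversal of an arc with $f_{ij}>0$. By the second requirement, no cycle has negative cost. Hence there are potentials $\pi$ with

$$\pi(i)\le\pi(j)+1\quad\text{if } f_{ij}<c_{ij}, \tag{10}$$

$$\pi(i)\ge\pi(j)+1\quad\text{if } f_{ij}>0. \tag{11}$$

In particular, the arcs with $f_{ij}>0$ form an acyclic graph.

We raise the flows of these arcs from 0 to $f_{ij}$, one at a time. Call such an arc *pending* until this is done, and call a node *ready* if no pending arc enters it. We treat an arc only when its tail is ready. The tail then has surplus at least $f_{ij}$, by the constraint on its net outflow. It suffices to show that, while pending arcs remain, one of them has a ready tail and satisfies $d(i)=d(j)+1<\infty$.

Let $V$ be the set of ends of pending arcs. If a pending arc enters $j\ne N$, then some arc with positive $f$ leaves $j$, and it is pending because $j$ is not ready. By acyclicity, every node of $V$ reaches $N$ along pending arcs. Thus $d$ is finite on $V$, and $N$ belongs to $V$ and is not ready.

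Put $q=\pi-d$, and let $q^*$ be the maximum of $q$ on $V$. For a pending arc $(i,j)$, Eq. (11) and $d(i)\le d(j)+1$ give $q(i)\ge q(j)$, with equality only if $d(i)=d(j)+1$.

If some node of $V$ attaining $q^*$ is not ready, follow pending arcs backward from it to a ready node. All nodes encountered attain $q^*$, so the last arc followed has the required properties.

Otherwise, all nodes of $V$ attaining $q^*$ are ready, and so $q(N)<q^*$. Follow a shortest unblocked path to $N$ from one of them. Let $q$ first decrease in passing from $i$ to $j$. Then

$$q(i)\ge q^*,\qquad d(i)=d(j)+1,\qquad \pi(i)>\pi(j)+1.$$

This cannot be a backward traversal of $(j,i)$, since $f_{ji}>0$ would contradict Eq. (11). It is therefore a forward traversal of $(i,j)$, and Eq. (10) gives $f_{ij}=c_{ij}$. The arc is unblocked, so it is pending. Hence $i\in V$ and $q(i)=q^*$, so $i$ is ready, as required. □

## 6. Conclusions

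Under the standard initialization, we draw two conclusions about the method of Ref. 1.

(i) The freedom to use nonshortest downhill paths does not improve the worst case of ordinary augmentations, however the prices are raised.

(ii) Greedy augmentations do not improve the worst case of the auction algorithm, however they are scheduled. Along shortest paths, the obstacle is the rule for the amount moved: augmentations and maximal pushes together can require $\Omega(NA)$ steps, whereas $A$ partial pushes suffice.

A data structure that updates paths implicitly can avoid paying for each arc flow change, but it remains subject to the $\Omega(NA)$ bound on augmentations.

Our results do not cover arbitrary initial prices, or preflow-push methods with inexact labels. Ref. 1 also mentions, without details, a heuristic that moves flow along part of a long path. Our bound on the number of steps covers it only when it takes the form (G). Finally, Proposition 3.1 allows any price rule but no greedy augmentations, while Proposition 4.2 allows greedy augmentations but uses the auction price rule. We do not know whether a different price rule, combined with greedy augmentations, can guarantee $o(NA)$ augmentations.
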